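\documentclass{amsart}

\usepackage{mathtools}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}

\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\numberwithin{equation}{section}

\begin{document}

\title[A short proof of the borderline-eigenvalue theorem]{A short proof of the borderline-eigenvalue theorem for Kac--Murdock--Szeg\H{o} matrices\\ with a complex parameter}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
For $n\ge2$, Fikioris and Mavrogordatos parametrized the complex values $\rho$ at which the matrix $K_n(\rho)=\left[\rho^{|j-l|}\right]_{j,l=1}^{n}$ has an eigenvalue of magnitude $n$, together with that eigenvalue. We give a short, self-contained proof of their theorem. A tridiagonal matrix commuting with $K_n(\rho)$ supplies the eigenvectors, and one telescoping sum supplies the eigenvalues. No characteristic polynomial or inverse is needed, and no value of $\rho$ is excluded along the way. As a separate application, we prove the conjecture of the same authors that their two parametrized curves are Jordan curves. It follows that $K_n(\rho)$ never has more than two eigenvalues of magnitude larger than $n$.
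\end{abstract}

\maketitle

\section{Introduction}

This paper revisits the work \cite{FM} of Fikioris and Mavrogordatos on the matrix
\begin{equation}\label{eq:K}
K_{n}(\rho)=\left[\rho^{|j-l|}\right]_{j,l=1}^{n}=\begin{bmatrix}
1 & \rho & \ldots & \rho^{n-1} \\
\rho & 1 & \ldots & \rho^{n-2} \\
\vdots & \vdots & \ddots & \vdots \\
\rho^{n-1} & \rho^{n-2} & \ldots & 1
\end{bmatrix},
\end{equation}
whose study for $0<\rho<1$ goes back to Kac, Murdock, and Szeg\H{o} \cite{KMS}. Everywhere below, $\rho\in\mathbb{C}$, $n\ge2$, and $k\in\{1,2\}$. The terminology comes from \cite{Fik2018} and \cite{FM}.

\begin{definition}
We call an eigenvalue of $K_n(\rho)$ \textit{borderline} when its magnitude equals $n$, and \textit{extraordinary} when its magnitude exceeds $n$.
\end{definition}

\begin{definition}\label{def:type}
Let $V_k=\{\mathbf{y}\in\mathbb{C}^n: y_{n+1-j}=(-1)^ky_j \text{ for all } j\}$, so that $V_1$ consists of the skew-symmetric vectors and $V_2$ of the symmetric ones. An eigenvalue of an $n\times n$ matrix is of \textit{type-$k$} if it has an eigenvector in $V_k$.\footnote{Ref.~\cite{Fik2018} introduces the types through the zeros of two polynomials and then derives these symmetries. Lemmas \ref{lemma:K} and \ref{lemma:A} below show that, for every $\rho$, Definition \ref{def:type} yields the same type-$k$ eigenvalues of $K_n(\rho)$ as Lemma 2.3 of \cite{FM}.}
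\end{definition}

The main result of \cite{FM}, Theorem 4.1 there, lists all pairs $(\rho,\lambda)$ such that $\lambda$ is a borderline type-$k$ eigenvalue of $K_n(\rho)$. Our aim is a simpler proof of this result, which appears in full as Theorem \ref{th:main} below.

Most of the work behind the existing proof lies in Lemma 2.3 of \cite{FM}, which expresses $\rho$ and $\lambda$ through one parameter $\mu$. With $\xi_n=(n+1)/(n-1)$, this parametrization is assembled from Theorem 4.1 of \cite{Fik2018} for $\rho\ne\pm1,\pm\xi_n$, from Theorem 6.5 of \cite{Fik2018} for $\rho=1,\xi_n$, and from a similarity transformation for $\rho=-1,-\xi_n$. The first of these theorems starts from a closed form for the characteristic polynomial, converts it into a polynomial of degree $2n$, and distributes the zeros between two factors, separately for even and odd $n$. It then reduces the resulting eigenvalue formula by trigonometric identities, and checks the eigenvectors against the explicit inverse. The later papers \cite{Fik2020} and \cite{FP} quote the same lemma, and \cite{FP}, which treats other magnitudes, refers to \cite{FM} for the magnitude $n$.

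We replace this chain by the two short lemmas of Section 2. The main point is that the last row of the eigenvalue equation telescopes, and gives $\lambda=\pm\sin(n\mu)/\sin\mu$ at once. Section 3 completes the proof by separating the real and imaginary parts of $\mu$; that step follows \cite{FM}. No result of the papers just mentioned is assumed.

Our tools are familiar. The study of Toeplitz matrices through commuting tridiagonal ones is the subject of Gr\"unbaum's paper \cite{Grunbaum}. The tridiagonal matrix used here generates one of the algebras of Bozzo and Di Fiore \cite{BD} (see \cite{EGJP} for its eigenvectors), and for $\rho\neq0,\pm1$ it is an affine function of the well-known inverse of $K_n(\rho)$. For $0<\rho<1$, solving the associated recurrence by sinusoids is classical. Proposition 2.1 of Reznik \cite{Reznik} is a short recent account, with the same boundary conditions as ours. It counts the roots of a monotone phase function, a step that requires real $\rho$.

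Sections 4 and 5 are applications and play no part in the proof of Theorem \ref{th:main}. Section 4 proves Conjecture 4.5 of \cite{FM}, that the two curves of Theorem \ref{th:main} have no self-intersections. The conjecture is recalled in \cite{FP}, and we know of no earlier proof. Section 5 counts the extraordinary eigenvalues for every $\rho$. The results of \cite{FM} on double eigenvalues and cusps are neither used nor reproved.

\section{Preliminaries}

For $\mu\in\mathbb{C}$ and $j\in\mathbb{Z}$, put
\begin{equation}\label{eq:F}
s_j(\mu)=\frac{\sin(j\mu)}{\sin\mu},\qquad
F_n^{(1)}(\mu)=\frac{\sin\frac{(n+1)\mu}{2}}{\sin\frac{(n-1)\mu}{2}},\qquad
F_n^{(2)}(\mu)=\frac{\cos\frac{(n+1)\mu}{2}}{\cos\frac{(n-1)\mu}{2}}.
\end{equation}
As in \cite{FM}, these functions take their limiting values at removable singularities. Write $K=K_n(\rho)$, and define the symmetric tridiagonal matrix $A$ by
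\begin{equation}\label{eq:A}
(A\mathbf{y})_j=y_{j-1}+y_{j+1}\quad(1\le j\le n),\qquad\text{where}\quad y_0=\rho y_1,\quad y_{n+1}=\rho y_n.
\end{equation}
Reversing the order of the rows and columns changes neither $K$ nor $A$, so both map $V_k$ into itself. With the end conditions in \eqref{eq:A}, the equation $A\mathbf{y}=(2\cos\mu)\mathbf{y}$ reads
\begin{equation}\label{eq:rec}
y_{j-1}+y_{j+1}=(2\cos\mu)\,y_j,\qquad 1\le j\le n.
\end{equation}
The first lemma obtains the eigenvalues of $K$ from those of $A$.

\begin{lemma}\label{lemma:K}
The type-$k$ eigenvalues of $K$ are exactly the numbers $(-1)^ks_n(\mu)$ for which $2\cos\mu$ is a type-$k$ eigenvalue of $A$.
\end{lemma}

\begin{proof}
The formula $y_j=\rho^{|j-l|}$ for the $l$th column of $K$, read also at $j=0$ and $j=n+1$, satisfies the end conditions. Hence
\begin{equation}\label{eq:AK}
(AK)_{jl}=\rho^{|j-l-1|}+\rho^{|j-l+1|}.
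\end{equation}
This is symmetric in $j$ and $l$, so $AK=(AK)^T=KA$.

Let $\mathbf{y}\in V_k$ be an eigenvector of $A$, and write its eigenvalue as $2\cos\mu$. Then $y_j=(s_j-\rho s_{j-1})y_1$, since both sides solve \eqref{eq:rec} and they agree at $j=0,1$. Thus $y_1\ne0$ and the eigenspace is a line. As $K$ commutes with $A$, it follows that $K\mathbf{y}=\lambda\mathbf{y}$ for some $\lambda$. The last row of this equation telescopes:
\begin{equation}\label{eq:telescope}
\lambda y_n=\sum_{j=1}^n\rho^{n-j}(s_j-\rho s_{j-1})\,y_1=s_ny_1.
\end{equation}
Since $y_n=(-1)^ky_1$, we get $\lambda=(-1)^ks_n(\mu)$.

Every type-$k$ eigenvalue $\lambda$ of $K$ arises in this way, because the nonzero space $V_k\cap\ker(K-\lambda I)$ is invariant under $A$ and so contains an eigenvector of $A$.
\end{proof}

The second lemma finds the eigenvalues of $A$.

\begin{lemma}\label{lemma:A}
For $\mu\in\mathbb{C}$, the number $2\cos\mu$ is a type-$k$ eigenvalue of $A$ iff $\rho=F_n^{(k)}(\mu)$.
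\end{lemma}

\begin{proof}
The recurrence \eqref{eq:rec} has the skew-symmetric and symmetric solutions
\begin{equation}\label{eq:c}
c_j^{(1)}(\mu)=\sin\left[\left(\tfrac{n+1}{2}-j\right)\mu\right],\qquad
c_j^{(2)}(\mu)=\cos\left[\left(\tfrac{n+1}{2}-j\right)\mu\right],
\end{equation}
where $0\le j\le n+1$. If one of them vanishes for all $j$, then $\sin\mu=0$, and we replace it by its $\mu$-derivative. This is again a solution, as differentiation of \eqref{eq:rec} shows, and it is nonzero because sine and cosine have simple zeros.

The solution space has dimension two, so these are, up to factors, its only skew-symmetric and symmetric members. In the $k$th one, the terms $y_0$ and $y_1$ are not both zero, and their ratio is $F_n^{(k)}(\mu)$ (by l'H\^opital's rule, if we differentiated). It therefore satisfies $y_0=\rho y_1$ iff $\rho=F_n^{(k)}(\mu)$. By symmetry, $y_{n+1}=\rho y_n$ is the same condition.
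\end{proof}

\section{Borderline eigenvalues}

We can now prove Theorem 4.1 of \cite{FM}, treating the two types together.

\begin{theorem}\label{th:main}
Let $n\ge2$ and $k\in\{1,2\}$, and put $g_n(u)=n^2\sin^2u-\sin^2(nu)$. For each $u\in[-\pi,\pi]$, the equation
\begin{equation}\label{eq:v}
\sinh^2(nv)-n^2\sinh^2v=g_n(u)
\end{equation}
has exactly one root $v=v(n,u)\ge0$. With $\mu(n,u)=u+iv(n,u)$, the numbers
\begin{equation}\label{eq:fb}
f_n^{(k)}(u)=F_n^{(k)}\big(\mu(n,u)\big),\qquad b_n^{(k)}(u)=(-1)^k\,\frac{\sin[n\mu(n,u)]}{\sin\mu(n,u)}
\end{equation}
are finite. For $\rho,\lambda\in\mathbb{C}$, the number $\lambda$ is a borderline type-$k$ eigenvalue of $K_n(\rho)$ iff $\rho=f_n^{(k)}(u)$ and $\lambda=b_n^{(k)}(u)$ for some $u\in[-\pi,\pi]$.
\end{theorem}

\begin{proof}
By Lemmas \ref{lemma:K} and \ref{lemma:A}, $\lambda$ is a type-$k$ eigenvalue iff $\rho=F_n^{(k)}(\mu)$ and $\lambda=(-1)^ks_n(\mu)$ for some $\mu=u+iv$. Both functions are even and $2\pi$-periodic, so we may take $|u|\le\pi$ and $v\ge0$. The condition $|\lambda|=n$ is equivalent to $|\sin(n\mu)|=n|\sin\mu|$ (both hold when $\sin\mu=0$). In view of $|\sin(u+iv)|^2=\sin^2u+\sinh^2v$, this is \eqref{eq:v}.

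The left side of \eqref{eq:v} increases strictly from $0$ to $\infty$, its derivative being $n[\sinh(2nv)-n\sinh(2v)]>0$ for $v>0$. As for the right side, the geometric sum
\begin{equation}\label{eq:sum}
s_n(z)=\sum_{j=1}^ne^{i(n+1-2j)z}
\end{equation}
and the triangle inequality give $g_n(u)\ge0$, with equality only at $u=0,\pm\pi$. So $v(n,u)$ exists, is unique, and vanishes just at these three points. Finally, the poles of $F_n^{(k)}$ are real, and the three points are not among them, since
\begin{equation}\label{eq:ends}
F_n^{(k)}(0)\in\{1,\xi_n\},\qquad F_n^{(k)}(\pi)=F_n^{(k)}(-\pi)\in\{-1,-\xi_n\}.
\end{equation}
Hence the numbers in \eqref{eq:fb} are finite.
\end{proof}

\begin{remark}
Lemma \ref{lemma:K} reflects a matrix identity. If $E$ is the matrix that reverses coordinates, and $U_{n-1}$ is the Chebyshev polynomial with $U_{n-1}(\cos\mu)=s_n(\mu)$, then
\[
K_n(\rho)=E\,U_{n-1}(A/2).
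\]
Indeed, for real $\rho$ the real symmetric matrix $A$ has a basis of eigenvectors in $V_1\cup V_2$, and the proof of Lemma \ref{lemma:K} shows that the two sides agree on it. All entries are polynomials in $\rho$, so the identity extends to $\rho\in\mathbb{C}$.
\end{remark}

\section{The closed curves $B_n^{(1)}$, $B_n^{(2)}$ are Jordan curves}

The proof of Theorem \ref{th:main} also shows that $v(n,u)$ is continuous in $u$. By \eqref{eq:ends}, $f_n^{(k)}$ therefore traces a closed curve, the \textit{borderline curve} $B_n^{(k)}$ of \cite{FM}. To exclude self-intersections we need one inequality.

\begin{lemma}\label{lemma:cos}
If $z\in\mathbb{C}$, $|s_n(z)|=n$, and $\sin z\ne0$, then $|\cos(nz)|>|\cos z|$.
\end{lemma}

\begin{proof}
The magnitudes involved do not change when $z$ is replaced by $-z$, $\bar z$, or $z+\pi$. So let $z=u+iv\neq0$ with $0\le u\le\pi/2$ and $v\ge0$. Then \eqref{eq:v} holds, that is, $g_n(iv)=g_n(u)$, and this common value is positive. We claim that
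\begin{equation}\label{eq:claim}
\sinh^2(nv)\ge\sin^2(nu).
\end{equation}
If $nu\ge\pi$, then $n\sin u\ge 2nu/\pi\ge2$, whence $\sinh^2(nv)\ge g_n(u)\ge3$. Suppose now that $nu<\pi$. By \eqref{eq:sum}, $s_n(w)^2=s_n(w)s_n(-w)=\sum_{j,l=1}^n\cos[2(j-l)w]$, so that
\begin{equation}\label{eq:g}
g_n(w)=2\sin^2w\sum_{j,l=1}^n\sin^2[(j-l)w],\qquad w\in\mathbb{C}.
\end{equation}
For $0\le m\le n$, the concavity of $\sin$ on $[0,\pi]$ and the convexity of $\sinh$ on $[0,\infty)$ give
\[
\sin(mu)\ge\frac mn\sin(nu)\ge0,\qquad 0\le\sinh(mv)\le\frac mn\sinh(nv).
\]
Insert these bounds into \eqref{eq:g}, with $w=u$ and $w=iv$. Writing $C=2n^{-4}\sum_{j,l}(j-l)^2$, which is positive, we find
\[
C\sin^4(nu)\le g_n(u)=g_n(iv)\le C\sinh^4(nv).
\]
This proves \eqref{eq:claim}. Since $|\cos(u+iv)|^2=1-\sin^2u+\sinh^2v$, we conclude that
\[
|\cos(nz)|^2-|\cos z|^2=\frac{n^2-1}{n^2}\left[\sinh^2(nv)-\sin^2(nu)\right]+\frac{g_n(iv)+g_n(u)}{n^2}>0.\qedhere
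\]
\end{proof}

In terms of the Chebyshev polynomial $T_n$, the intermediate inequality \eqref{eq:claim} says that $|T_n|\ge1$ wherever $|T_n'|=n^2$. This also follows from a general theorem of Eremenko and Lempert \cite{EL}. We now prove Conjecture 4.5 of \cite{FM}.

\begin{theorem}\label{th:jordan}
For $n\ge2$ and $k\in\{1,2\}$, the function $f_n^{(k)}$ is one-to-one on $(-\pi,\pi]$. Thus $B_n^{(k)}$ is a Jordan curve.
\end{theorem}

\begin{proof}
Suppose that $f_n^{(k)}(u)=f_n^{(k)}(u')=\rho$ for distinct $u,u'\in(-\pi,\pi]$, and put $\mu=\mu(n,u)$ and $\nu=\mu(n,u')$. Then $|s_n(\mu)|=|s_n(\nu)|=n$. By Lemma \ref{lemma:A}, $2\cos\mu$ and $2\cos\nu$ are eigenvalues of $A$.

Neither $u$ nor $u'$ belongs to $\{0,\pi\}$. Otherwise $\rho$ is real by \eqref{eq:ends}, so $A$ has real eigenvalues. As $\operatorname{Im}\cos(u+iv)=-\sin u\sinh v$, this forces $\{u,u'\}=\{0,\pi\}$, whereas $f_n^{(k)}(0)>0>f_n^{(k)}(\pi)$. Hence $\mu$ and $\nu$ lie in the open upper half-plane. Set
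\[
\alpha=\frac{\mu+\nu}{2},\qquad\beta=\frac{\mu-\nu}{2}.
\]
Since $\operatorname{Im}\alpha>0$ and $0<|\operatorname{Re}\beta|<\pi$, we have $\cos\nu-\cos\mu=2\sin\alpha\sin\beta\ne0$.

The two eigenvalues are thus distinct. Because $A=A^T$, their eigenvectors \eqref{eq:c} satisfy
\[
0=2\sum_{j=1}^nc_j^{(k)}(\mu)\,c_j^{(k)}(\nu)=s_n(\beta)+(-1)^ks_n(\alpha),
\]
where we used the product-to-sum formulas and \eqref{eq:sum}. (For $\mu=\nu$, this sum is evaluated in Corollary 2.6 of \cite{Fik2020}.) Consequently $s_n(\alpha)^2=s_n(\beta)^2$, and
\begin{align*}
\sin(n\mu)\sin(n\nu)&=\sin^2(n\alpha)-\sin^2(n\beta)\\
&=s_n(\alpha)^2\left(\sin^2\alpha-\sin^2\beta\right)=s_n(\alpha)^2\sin\mu\sin\nu.
\end{align*}
Taking magnitudes gives $|s_n(\alpha)|=|s_n(\beta)|=n$, so Lemma \ref{lemma:cos} applies to both $\alpha$ and $\beta$. With the addition formula and the parallelogram law, it yields
\begin{align*}
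|\sin(n\mu)|^2+|\sin(n\nu)|^2
&=2|\sin(n\alpha)\cos(n\beta)|^2+2|\cos(n\alpha)\sin(n\beta)|^2\\
&>2n^2|\sin\alpha\cos\beta|^2+2n^2|\cos\alpha\sin\beta|^2\\
&=n^2\left(|\sin\mu|^2+|\sin\nu|^2\right).
\end{align*}
This contradicts $|s_n(\mu)|=|s_n(\nu)|=n$.
\end{proof}

\section{Extraordinary eigenvalues}

Let $j_n^{(k)}(\rho)$ be the number of extraordinary eigenvalues of the restriction of $K_n(\rho)$ to $V_k$, counted with algebraic multiplicity.

\subsection{Large $|\rho|$}

The asymptotic formulas for the eigenvalues in Section 6.3 of \cite{FM} can be read off from two matrix limits.

\begin{proposition}\label{prop:large}
Fix $n\ge2$. As $|\rho|\to\infty$, the matrix $K_n(\rho)$ has a type-$k$ eigenvalue asymptotic to $(-1)^k\rho^{n-1}$ for each $k$, and its other $n-2$ eigenvalues tend to $-1$. In particular, $j_n^{(1)}(\rho)=j_n^{(2)}(\rho)=1$ when $|\rho|$ is large enough.
\end{proposition}

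\begin{proof}
In terms of the standard basis, $\rho^{1-n}K\to\mathbf{e}_1\mathbf{e}_n^T+\mathbf{e}_n\mathbf{e}_1^T$, and the restriction of this limit to $V_k$ has the simple eigenvalue $(-1)^k$. Next, \eqref{eq:AK} gives the familiar identity $[(1+\rho^2)I-\rho A]K=(1-\rho^2)I$, so that $K^{-1}\to-\operatorname{diag}(0,1,\ldots,1,0)$. The assertions follow from the continuity of eigenvalues.
\end{proof}

\subsection{Arbitrary $\rho$}

Conditional Propositions 4.6 and 6.1 of \cite{FM} were derived under the assumption that Theorem \ref{th:jordan} holds. They now become the following statement, whose proof is essentially the one in \cite{FM}.

\begin{corollary}
Let $n\ge2$ and $k\in\{1,2\}$. Then $j_n^{(k)}(\rho)=1$ for $\rho$ outside $B_n^{(k)}$, and $j_n^{(k)}(\rho)=0$ for $\rho$ inside or on $B_n^{(k)}$. Thus $K_n(\rho)$ has at most two extraordinary eigenvalues for every $\rho\in\mathbb{C}$. For $\rho\in B_n^{(k)}$ it has exactly one borderline type-$k$ eigenvalue, not counting multiplicity.
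\end{corollary}

\begin{proof}
By Theorem \ref{th:main} and the continuity of eigenvalues, $j_n^{(k)}$ is locally constant off $B_n^{(k)}$. By Theorem \ref{th:jordan} and the Jordan curve theorem, the complement of $B_n^{(k)}$ has two components, each with boundary $B_n^{(k)}$. On the unbounded one, $j_n^{(k)}=1$ by Proposition \ref{prop:large}. Since $K_n(0)=I$, the origin is off the curve and $j_n^{(k)}(0)=0$. So the origin lies in the bounded component, and $j_n^{(k)}=0$ there. By continuity, the bound $|\lambda|\le n$ on the type-$k$ eigenvalues persists on the curve. As $\mathbb{C}^n=V_1\oplus V_2$, the total number of extraordinary eigenvalues is $j_n^{(1)}+j_n^{(2)}\le2$. The last assertion follows from Theorems \ref{th:main} and \ref{th:jordan}.
\end{proof}

\end{document}
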